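# A Short Proof That the Robust Spanning Tree Problem with Interval Data Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aron and Van Hentenryck proved that, when all cost intervals are $[0,1]$, the robust spanning trees of a connected graph are exactly its central trees. Citing the NP-completeness of the central tree problem, they concluded that the robust spanning tree problem with interval data (RSTID) is NP-complete, and that it remains so (1) when all intervals are $[0,1]$ and (2) on complete graphs. This paper gives short proofs of all these statements, including the cited one. The key step is to join one new vertex to every vertex of an arbitrary graph $H$. With $[0,1]$ intervals, the optimal robust deviation is then the number of vertices of $H$ minus the largest number of pairwise disjoint closed neighborhoods in $H$. The only hardness result assumed in these proofs is Karp's theorem on Set Packing.

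**Keywords:** Robust spanning tree, minmax regret, interval data, central tree, 2-packing.

## 1 Introduction

A network must often be designed before the costs of its links are known exactly. Under the *robust deviation* criterion, also called minmax regret, a design is judged by how far its cost can exceed that of the best design in hindsight. The robust spanning tree problem with interval data (RSTID) applies this criterion to spanning trees, each edge cost being known only to lie in an interval. Kouvelis and Yu [9] conjectured that the problem is NP-hard.

The conjecture was proved by Aron and Van Hentenryck [1] and by Averbakh and Lebedev [2]. The main theorem of [1] identifies the robust trees for $[0,1]$ intervals with the central trees of Deo [5]. The hardness itself is imported from Bezrukov, Kaderali and Poguntke [3]. More recent reductions also give hardness of approximation, which we do not consider. Lee, Tsai and Wang [10] start from independent set, and Kasperski and Zieliński [8] from 3-dimensional matching.

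The simplest complete proof we know, and the closest to ours, is that of [8].¹ Its graph has a clique of elements, a vertex for each triple, and an extra vertex adjacent to the triples. A cycle through the extra vertex shows that deleting a spanning tree cannot isolate two intersecting triples. This settles the trees whose deletion leaves the clique in one component. For the other trees, the proof determines how a tree can split a clique, and then bounds the number of components by a second argument that uses the size of the triples.

This paper observes that, once the extra vertex is adjacent to *every* other vertex, the analysis of spanning trees needs no information about the rest of the graph. The uniqueness of paths in a tree handles all spanning trees at once (Lemma 3.1). It shows that the central tree problem on such graphs is the classical 2-packing problem, so the reduction consists of adding one vertex. We also include the few lines that derive the hardness of 2-packing from Set Packing. On a system of triples, the two steps together produce the graph of [8] with the extra vertex joined to the elements as well. These additional edges remove the need to study how cliques split.

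The remaining steps are brief. The equivalence of robust and central trees is read off one chain of inequalities. That computation is a condensed form of a known one [8, Proposition 1], and we claim no novelty for it. Complete graphs are handled by the usual device of expensive edges, in place of the weak trees and weak edges used in [1].

Section 2 states the problem and places it in NP. Section 3 proves that the central tree problem is NP-complete. Section 4 proves the equivalence and deduces NP-completeness for $[0,1]$ intervals. Section 5 treats complete graphs, and Section 6 contains closing remarks.

¹ Our comparison of proofs is with [1] and [8]. For [2, 3, 10] we rely on the accounts in those two papers and on the abstract of [10].

## 2 The RSTID problem

Graphs are finite, simple and undirected, and trees are identified with their edge sets. Let $G=(V,E)$ be connected, and let each edge $e$ carry an interval $[\underline{c}_e,\overline{c}_e]$ with rational endpoints. A **scenario** $s$ picks one cost from each interval, and $cost(A,s)$ denotes the total cost of $A\subseteq E$. The **robust deviation** of a spanning tree $T$ is

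$$\Delta^*_T=\max_s\,\max_{T'}\,\bigl(cost(T,s)-cost(T',s)\bigr),$$

where $T'$ ranges over the spanning trees of $G$. A **robust tree** minimizes $\Delta^*_T$. The **RSTID problem** asks, for $G$, its intervals and a rational bound $D$, whether some spanning tree has $\Delta^*_T\le D$.

The following known fact is needed only for membership in NP.

**Lemma 2.1** ([11])**.** *The maximum defining $\Delta^*_T$ is attained by the scenario that takes upper endpoints on $T$ and lower endpoints elsewhere.*

*Proof.* For every $T'$, the difference equals $cost(T\setminus T',s)-cost(T'\setminus T,s)$. The stated scenario maximizes the first cost and minimizes the second. □

One minimum spanning tree computation therefore evaluates $\Delta^*_T$, and RSTID is in NP.

## 3 Central Trees

The **rank** $\rho$ of a graph is its number of vertices minus its number of components. Equivalently, it is the largest number of edges of a forest in the graph. For a spanning tree $T$ of $G=(V,E)$, write $G-T=(V,E\setminus T)$. A **central tree** [5] is a spanning tree that minimizes $\rho(G-T)$, that is, one whose deletion leaves the most components. The **Central Tree problem** asks, for a connected graph $G$ and an integer $D$, whether some spanning tree has $\rho(G-T)\le D$.

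Let $H$ be any graph. The **cone** over $H$ is obtained by adding a vertex $r$ adjacent to all vertices of $H$. For a vertex $u$ of $H$, the closed neighborhood $N[u]$ consists of $u$ and its neighbors in $H$, so it does not contain $r$. A **2-packing** of $H$ is a set of vertices whose closed neighborhoods are pairwise disjoint.

**Lemma 3.1.** *Let $G$ be the cone over $H$. Then $H$ has a 2-packing of size $k$ iff $G$ has a spanning tree $T$ such that $G-T$ has at least $k+1$ components.*

*Proof.* [⇒] Let $P$ be a 2-packing of size $k$. The edges of $G$ that meet $P$ contain no cycle, since they form disjoint stars in $H$ whose centers are joined to $r$. Extend them to a spanning tree $T$. In $G-T$, the $k$ vertices of $P$ are isolated and $r$ lies in a further component.

[⇐] Let $C_1,\dots,C_k$ be distinct components of $G-T$ not containing $r$, and pick any $u_i\in C_i$. Every edge of $G$ that leaves $C_i$ belongs to $T$. Hence, for $w\in N[u_i]$, the tree $T$ contains the path $r,w$ if $w\in C_i$, and the path $r,u_i,w$ otherwise. Either way,

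$$\text{the second vertex of the path in } T \text{ from } r \text{ to } w \text{ lies in } C_i .$$

This path is unique, so $w$ determines $i$. The sets $N[u_1],\dots,N[u_k]$ are therefore pairwise disjoint. □

The hardness of 2-packing is well known (see, e.g., [4, 6]), and we recall a standard reduction to keep the proof self-contained. **Set Packing** asks whether $k$ of the given finite sets $S_1,\dots,S_m$ are pairwise disjoint. It is NP-complete [7]. We may assume that the sets are nonempty and that $k\ge2$, since an empty set can always be selected and instances with $k\le 1$ are trivial.

**Lemma 3.2.** *Given $H$ and $k$, it is NP-hard to decide whether $H$ has a 2-packing of size $k$.*

*Proof.* Form a clique on the elements of $S_1\cup\dots\cup S_m$ and, for each $i$, add a vertex $v_i$ adjacent to the elements of $S_i$. The closed neighborhood of an element contains all elements, so it meets every closed neighborhood. A 2-packing of size $k\ge2$ thus uses only vertices $v_i$. Since $N[v_i]=\{v_i\}\cup S_i$, such 2-packings correspond exactly to choices of $k$ pairwise disjoint sets. □

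The two lemmas give the theorem of [3], with the instances restricted to cones.

**Theorem 3.3.** *The Central Tree problem is NP-complete, even on cones.*

*Proof.* Ranks are computable in polynomial time, so the problem is in NP. If $H$ has $n$ vertices, its cone $G$ is connected and has $n+1$ vertices. By Lemma 3.1, $H$ has a 2-packing of size $k$ iff some spanning tree of $G$ satisfies $\rho(G-T)\le n-k$. Lemma 3.2 completes the proof. □

## 4 The Zero-One RSTID

Following [1], we write **ZO-RSTID** for the RSTID problem in which every interval is $[0,1]$. The next statement contains the main theorem of [1].

**Theorem 4.1.** *Let $G$ be a connected graph with all cost intervals equal to $[0,1]$. Every spanning tree $T$ satisfies $\Delta^*_T=\rho(G-T)$. In particular, the robust trees of $G$ are exactly its central trees.*

*Proof.* For every scenario $s$ and every spanning tree $T'$,

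$$cost(T,s)-cost(T',s)\;\le\;|T\setminus T'|\;=\;|T'\setminus T|\;\le\;\rho(G-T),$$

because the costs lie in $[0,1]$, the two trees have the same size, and $T'\setminus T$ is a forest in $G-T$. The first inequality is tight when $s$ is $1$ on $T$ and $0$ elsewhere. The second is tight when $T'$ is obtained by extending a largest forest of $G-T$ to a spanning tree of $G$. □

The proof also recovers Deo's formula $\rho(G-T)=\max_{T'}|T\setminus T'|$ [5]. The theorem therefore holds equally if a central tree is defined as one that minimizes its largest distance $|T\setminus T'|$ to a spanning tree $T'$.

By Theorem 4.1, ZO-RSTID and the Central Tree problem have the same answer for each graph $G$ and integer $D$. Theorem 3.3 and the membership in NP shown in Section 2 now give the following.

**Corollary 4.2.** *ZO-RSTID is NP-complete, even on cones.*

**Corollary 4.3.** *RSTID is NP-complete.*

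## 5 RSTID on Complete Graphs

To pass to complete graphs, we give the missing edges a cost so high that neither a minimum spanning tree nor a robust tree can use them.

**Theorem 5.1.** *RSTID is NP-complete when restricted to complete graphs.*

*Proof.* Take a ZO-RSTID instance on a connected graph $G$ with $n$ vertices, and add every missing edge with the interval $[2n,2n+1]$. In every scenario, a spanning tree of $G$ costs between $0$ and $n-1$, and a spanning tree containing a new edge costs at least $2n$. All minimum spanning trees therefore lie in $G$. Thus each spanning tree of $G$ keeps its robust deviation, which is at most $n-1$, while every other spanning tree has robust deviation at least $n+1$. The two instances have the same robust trees and the same optimal value. Hardness follows from Corollary 4.2, and membership in NP from Section 2. □

All numbers in these reductions are polynomially bounded integers, so the NP-completeness results hold in the strong sense.

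## 6 Conclusion

This paper proved the equivalence theorem of [1] directly and derived the NP-completeness results of [1] from Set Packing. The argument also gives an exact formula. If $H$ has $n$ vertices and its largest 2-packing has size $p(H)$, then, by Lemma 3.1 and Theorem 4.1, the cone over $H$ with $[0,1]$ intervals satisfies

$$\min_T\Delta^*_T=n-p(H).$$

Since $H$ is arbitrary, hardness results for 2-packing on special graph classes transfer without new constructions. For example, deciding whether there is a 2-packing of a given size is NP-complete on planar bipartite graphs of maximum degree three [6], where 2-packings are called distance-3 independent sets. It follows that ZO-RSTID is NP-complete on graphs that become planar, bipartite and of maximum degree three when a single vertex is deleted.
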